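\documentclass[abstract,10pt,DIV=13]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{The Critical Radius of Non-Local Extremum Seeking\\ in Multipath Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-local extremum seeking follows the gradient of a local average of the objective function. Its convergence rests on the assumption that this average has no undesired critical points. We determine for which radii the assumption is true in the standard model of a multipath field: Rayleigh fading with smooth path loss and a smooth positive angular spectrum, in any dimension $n\geq2$. In the short-wavelength limit there is a sharp transition with an explicit constant. Above a critical radius, the closed-loop system approaches the source from every initial state in a prescribed region. Below it, spurious attractors appear, and we find the exponent of their number. If the radius is smaller by a further power of a logarithm, every averaged trajectory stalls near its starting point. In three dimensions, the critical radius is the geometric mean of the wavelength and the distance to the source, up to a logarithmic factor. We also propose a new dither, the projection of a spherical dither in dimension $n+1$. Its critical radius is of smaller order, and its signal-to-noise ratio is asymptotically optimal among all dithers of the same radius and all monotone sensor characteristics.
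\end{abstract}

\section{Introduction}
Extremum seeking with a small dither approximates a gradient flow \cite{KW} and therefore stops at local extrema. A larger dither can overcome some of them \cite{TNMA}, \cite{MMN}, \cite{SK}. Suttner, Ebenbauer, and Dashkovskiy \cite{SED} explain this effect in every dimension $n\geq2$. Their dither sweeps out a sphere of radius $a$, and by the divergence theorem the closed loop ascends the average of the objective function over the enclosed ball. They prove practical stability if this average has no undesired critical points. They also point out that this hypothesis is hard to check and that the choice of $a$ remains difficult \cite[Remark~2 and Section~6]{SED}.

The present paper determines the required radius for the application that motivates \cite{SED}: a vehicle that searches for a transmitter whose field is distorted by surrounding objects. The standard description of such a field is Rayleigh fading \cite{Clarke}, known in physics as the random wave model \cite{Berry}. The received power fluctuates by as much as its mean, and its local maxima are about a wavelength apart. One might expect that a ball of a few wavelengths removes them. It is indeed classical that averaging over a moderate number of wavelengths recovers the \emph{value} of the mean power \cite{Lee}; see \cite{HT}, \cite{dCI} for rigorous uniform statements about random waves. A seeking method, however, needs the \emph{gradient} of the average to be nonzero everywhere. We show that this requires a much larger ball.

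Theorem~\ref{thm:1} gives the critical radius with its exact constant and counts the spurious attractors below it. Theorem~\ref{thm:2} shows that the method fails from every initial state when the radius is smaller by a power of a logarithm. Theorem~\ref{thm:3} gives the critical radius of a new \emph{lifted} dither, which is smaller by an unbounded factor. Theorem~\ref{thm:4} shows that no dither has an asymptotically better signal-to-noise ratio than the lifted one. To our knowledge, no sharp condition for the removal of local extrema by a dither was known for random wave fields. The known transitions in the number of critical points of random landscapes, such as \cite{Fyodorov}, concern Gaussian fields in dimension $n\to\infty$.

The proofs start from the observation that the gradient of the ball average is a logarithmically correlated field. We treat averages of the power as Gaussian quadratic forms, as in \cite{dCI}, and we use the multiscale second moment method in the form of \cite{Kistler}. The optimality of the lifted dither rests on the fact that a hemispherical density has a quadratic potential, which is familiar from Hertzian contact \cite{Willis}. Related optimal weights occur for time series with long memory \cite{Adenstedt}.

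Section~\ref{sec:2} introduces the model and explains the scale of the critical radius. Section~\ref{sec:3} describes the two control laws. The results are stated in Section~\ref{sec:4} and evaluated for isotropic scattering in Section~\ref{sec:5}. The theorems are proved in the Appendix.

\section{Problem statement and underlying idea}\label{sec:2}
Let $n\geq2$, let $\B$ be the closed unit ball of $\R^n$, and let $V_j$ be the volume of the unit ball of $\R^j$. We consider
\begin{equation}\label{eq:plant}
\dot x=u,\qquad \hat y=J(x)+d(t),
\end{equation}
where the position $x\in\R^n$ is not measured and $d$ is a bounded measurement error. The objective function is the received power
\begin{equation}\label{eq:model}
J(x)=P(x)\,|\psi(\kappa x)|^2 .
\end{equation}
Here $P$ is the mean power, $\kappa$ is the wavenumber, and $\psi$ is a superposition of plane waves with random amplitudes.

\begin{assumption}\label{ass:1}
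The function $P\colon\R^n\to(0,\infty)$ is smooth and tends to zero at infinity. The field $\psi$ is centered, circularly symmetric, and complex Gaussian with
\[
\E\,\psi(y+z)\overline{\psi(y)}=\mathcal C(z):=\int_{\partial\B}e^{i\zeta\cdot z}f(\zeta)\,\dd\zeta ,
\]
where the angular spectrum $f$ is a smooth positive probability density on $\partial\B$.
\end{assumption}

Assumption~\ref{ass:1} is in force throughout. The field $\psi$ is drawn once and does not change in time. The controller knows none of $P$, $f$, and $\psi$. Its task is to reach the region where $P$ is large. The method of \cite{SED} ascends the averaged objective function
\begin{equation}\label{eq:ball}
\bar J_a(x)=\frac1{V_n}\int_\B J(x+a\xi)\,\dd\xi .
\end{equation}
We call a closed ball a \emph{trap} if $\nabla\bar J_a$ points strictly inward on its boundary. A trap contains a local maximizer of $\bar J_a$, and the gradient flow cannot leave it.

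We keep $P$ and $f$ fixed, let $\kappa\to\infty$, and allow $a$ to depend on $\kappa$. An event holds \emph{with high probability} if its probability tends to one. We write
\begin{equation}\label{eq:scales}
A:=\kappa a,\qquad \Lambda:=aA^{(n-1)/2}=a^{(n+1)/2}\kappa^{(n-1)/2},\qquad L:=\log\kappa,\qquad g:=\nabla\log P .
\end{equation}
For $n=3$, the quantity $\Lambda=\kappa a^2$ is a Fresnel number.

The following heuristic predicts the answer. The gradient of $\bar J_a$ is an integral over a sphere, which meets about $A^{n-1}$ interference cells. Hence $\nabla\bar J_a/P$ equals $g$ plus a noise of order $1/\Lambda$. The cells are not independent, because $|\mathcal C(z)|^2$ decays only like $|z|^{1-n}$. On a surface of dimension $n-1$, each scale between the wavelength and $a$ then contributes equally, and the variance of the noise is of order $L/\Lambda^2$. Its largest value among $\kappa^n$ cells is of order $L/\Lambda$. Critical points should therefore disappear when $\Lambda|g|$ exceeds a multiple of $L$. One factor $\sqrt L$ in this condition is caused by the sharp edge of the ball, and the second dither below removes it.

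\section{Control law and closed-loop system}\label{sec:3}
Let $N\in\{n,n+1\}$, and let $\Pi\colon\R^N\to\R^n$ keep the first $n$ coordinates. For a positive integer $k$, let $U_k(\tau)$ be the point of the unit sphere of $\R^N$ with azimuth $\tau$ and polar angles $\vartheta_j=2^{jk-1}\tau$, $j=1,\dots,N-2$. Put $v_k:=U_k\prod_j|\sin\vartheta_j|^j$. For constants $b,h,\omega>0$, consider
\begin{equation}\label{eq:law}
u=a\omega\,\Pi\dot U_k(\omega t)+b\,(\hat y-\eta)\,\Pi v_k(\omega t),\qquad \dot\eta=h\,(\hat y-\eta).
\end{equation}
For $N=n$, this is the law of \cite{SED}, and we speak of the \emph{spherical dither}. For $N=n+1$, we speak of the \emph{lifted dither}. In both cases $x$ stays within distance $a$ of the center $\tilde x(t):=x(t)-a\,\Pi U_k(\omega t)$.

We extend \eqref{eq:ball} by letting $\bar J_a(x)$ be the average of $J(x+a\Pi\xi)$ over the unit ball of $\R^N$. For $N=n+1$, this is an average over $\B$ with weight proportional to $\sqrt{1-|\xi|^2}$. Let $\nu$ be the image under $\Pi$ of the uniform distribution on the unit sphere of $\R^N$. The divergence theorem in $\R^N$ gives
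\begin{equation}\label{eq:div}
\nabla\bar J_a(x)=\frac Na\int J(x+as)\,s\,\dd\nu(s).
\end{equation}
The averaged system is
\begin{equation}\label{eq:avg}
\dot{\bar x}=\frac{a\,b\,V_N}{2\pi^{N-1}}\,\nabla\bar J_a(\bar x).
\end{equation}

\begin{proposition}[{\cite[Proposition~1]{SED}}]\label{prop:1}
Fix a smooth $J$, a compact set $D$, and $T>0$ such that the solutions of \eqref{eq:avg} from $D$ exist for time $T$. For every sufficiently large $\rho$ and every $\varepsilon>0$, there are $\delta,\omega_0,k_0>0$ with the following property. If $\|d\|_\infty\leq\delta$, $\omega\geq\omega_0$, $k\geq k_0$, $\tilde x(t_0)=\bar x(t_0)\in D$, and $|\eta(t_0)|\leq\rho$, then $|\tilde x-\bar x|\leq\varepsilon$ and $|\eta|\leq\rho$ on $[t_0,t_0+T]$.
\end{proposition}

In \cite{SED} the disturbance is retained in the averaged system; for small $\delta$, Gronwall's lemma removes it. For $N=n+1$, one applies the cited result to $J\circ\Pi$. The extra coordinate does not influence the others and need not be implemented.

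\section{Main results}\label{sec:4}
The environment enters through a positive definite matrix and the associated squared slope,
\begin{equation}\label{eq:M}
M:=V_{n-1}\int_{\partial\B}f(\zeta)^2\,(\Id-\zeta\zeta^\top)\,\dd\zeta,\qquad q(x):=g(x)^\top M^{-1}g(x).
\end{equation}
We also need the constants
\begin{equation}\label{eq:const}
c_n:=\frac{(2\pi)^n}{\pi V_n^2},\quad \gamma_n:=\frac{4n}{n+1}\,c_n,\qquad
c_n':=\frac{(2\pi)^n}{V_{n-1}V_{n+1}},\quad \gamma_n':=\frac{2n(n-1)}{n+1}\,c_n' .
\end{equation}
A \emph{cell} is a cube of side $1/\kappa$ centered at a point of $\kappa^{-1}\mathbb Z^n$. For a compact set $D\subset\R^n$, let $q_D:=\min_Dq$.

\begin{theorem}\label{thm:1}
Let $N=n$, let $D$ be compact, and suppose that $\Lambda/L\to\theta\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\theta^2q_D>\gamma_n$, then with high probability $\bar J_a$ has no critical point in $D$.
\item[(ii)] If $\theta^2q_D<\gamma_n$ and $D$ is the closure of its interior, then with high probability $D$ contains a trap. The number of cells centered in $D$ that contain a trap is
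\[
\kappa^{\,n(1-\theta^2q_D/\gamma_n)+o(1)},
\]
where $o(1)$ tends to zero in probability.
\end{enumerate}
\end{theorem}

Thus the traps become dense in the deterministic set $\{\theta^2q<\gamma_n\}$ and are absent from compact subsets of $\{\theta^2q>\gamma_n\}$. The first set contains a neighborhood of each maximizer of $P$, which limits the final accuracy. For a power-law decay of $P$, it also contains all sufficiently distant points, which limits the range.

Near the threshold the traps are sparse, and a trajectory may miss them. For a somewhat smaller radius, no trajectory makes progress.

\begin{theorem}\label{thm:2}
Let $N=n$, let $D$ be compact, and suppose that $A\geq L^7$ and $\Lambda\leq L^{-3n}$. There is a constant $C$ such that, with high probability, every solution of \eqref{eq:avg} with $\bar x(0)\in D$ satisfies
\[
\sup_{t\geq0}|\bar x(t)-\bar x(0)|\leq C\,a\,L^{3n}.
\]
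The right-hand side tends to zero.
\end{theorem}

In this regime $\bar J_a$ converges to $P$ locally uniformly in probability, by \eqref{eq:unif} below. The averaged objective function is therefore an accurate picture of $P$, and yet its gradient flow does not approach the source.

For the lifted dither, $\sqrt L$ takes the place of $L$.

\begin{theorem}\label{thm:3}
Let $N=n+1$, let $D$ be compact, and suppose that $\Lambda/\sqrt L\to\theta\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\theta^2q_D>\gamma_n'$, then with high probability $\bar J_a$ has no critical point in $D$.
\item[(ii)] If $\theta^2q_D<\gamma_n'$ and $D$ is the closure of its interior, then with high probability $D$ contains a trap.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:1}
Part (i) of Theorems~\ref{thm:1} and~\ref{thm:3} also holds for $\theta=\infty$, provided that $a\to0$ and $q_D>0$.
\end{remark}

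Next we ask whether another design can do better. Take any periodic dither $aU(\tau)$ with $|U|\leq1$, any demodulation signal with zero mean, and any sensor characteristic $\varphi$, such as a reading in decibels. Each component of the averaged vector field at $x$ then has the form
\begin{equation}\label{eq:F}
F=\int_\B\varphi(J(x+as))\,\dd m(s),\qquad m(\B)=0,
\end{equation}
for a finite signed measure $m$, whose total variation we denote by $\|m\|$. The mean of $F$ is the useful signal, and its standard deviation is the noise caused by fading.

\begin{theorem}\label{thm:4}
Fix $x$, and let $A\to\infty$ and $aL\to0$. Let $\varphi\colon(0,\infty)\to\R$ be nondecreasing and nonconstant with $\E\,\varphi(r|\psi(0)|^2)^2<\infty$ for all $r>0$. For all $\varepsilon,p>0$ and all sufficiently large $\kappa$, every $F$ of the form \eqref{eq:F} satisfies
\begin{equation}\label{eq:snr}
|\E F|\leq\Lambda\Big(\sqrt{q(x)/c_n'}+\varepsilon\Big)\sqrt{\Var F}+aA^{-p}\|m\| .
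\end{equation}
If $q(x)>0$, the lifted dither attains this bound: for $N=n+1$ and $F=g(x)^\top M^{-1}\nabla\bar J_a(x)$, we have $\E F=(1+o(1))\,\Lambda\sqrt{q(x)/c_n'}\,\sqrt{\Var F}$.
\end{theorem}

The natural size of the signal is $a\|m\|$, so the last term in \eqref{eq:snr} is smaller by an arbitrary power of $A$. When $\Lambda\to0$, every design of the form \eqref{eq:F} therefore has a signal that is negligible or dominated by the noise. The optimal dither does not depend on $P$ or $f$. Notice that Theorem~\ref{thm:4} is a pointwise statement and does not describe the critical points of other designs.

Finally, we return to the closed-loop system. Let $0<y_0<y_*<\max P$ and $D:=\{y_0\leq P\leq y_*\}$.

\begin{corollary}\label{cor:1}
Consider the setting of Theorem~\ref{thm:1} with $\gamma:=\gamma_n$, or that of Theorem~\ref{thm:3} with $\gamma:=\gamma_n'$. Fix $\rho_0>0$. With high probability, the following holds for \eqref{eq:plant}, \eqref{eq:law} with $|\eta(0)|\leq\rho_0$, for all sufficiently large $\omega,k$ and all sufficiently small $\|d\|_\infty$.
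\begin{enumerate}
\item[(i)] If $\theta^2q_D>\gamma$, there is $T>0$ such that $P(\tilde x(0))\geq y_0$ implies $P(\tilde x(t))\geq y_*$ for all $t\geq T$.
\item[(ii)] If $\theta^2q<\gamma$ somewhere in $\{y_0<P<y_*\}$, then $\tilde x$ stays in this set forever for a nonempty open set of initial states.
\end{enumerate}
The time $T$ and the bounds on $\omega$, $k$, and $d$ may depend on $\kappa$ and on the realization of $J$.
\end{corollary}

\begin{proof}
(i) Choose $0<\tau<y_0/3$ with $\theta^2q>\gamma$ on $\{y_0-3\tau\leq P\leq y_*+4\tau\}$. With high probability, $\bar J_a$ has no critical point there, and $|\bar J_a-P|<\tau$ on $\{P\geq y_0-3\tau\}$ by \eqref{eq:unif}. Solutions of \eqref{eq:avg} from $\{P\geq y_0\}$ then remain in $\{P>y_0-2\tau\}$. Along them, $\bar J_a$ increases at a rate bounded below until it reaches $y_*+3\tau$. Hence $P(\bar x(t))\geq y_*+2\tau$ after a common time $T$. Now apply Proposition~\ref{prop:1} on the intervals $[jT,(j+2)T]$, $j=0,1,\dots$

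(ii) With high probability the open set contains a trap. The time-one map of \eqref{eq:avg} sends the trap into a compact subset of its interior. Apply Proposition~\ref{prop:1} with small $\varepsilon$ on the intervals $[j,j+1]$.
\end{proof}

\section{Examples}\label{sec:5}
Let $f$ be constant, and let $P(x)=|x|^{-p}$ outside a neighborhood of the source, so that $|g(x)|=p/|x|$ there. We call the distance beyond which traps appear the \emph{range}.

\subsection{Example 1}
For $n=3$, we have $M=\Id/6$, $\gamma_3=27/2$, and $\gamma_3'=48$. The ranges are asymptotically
\[
\frac{2p}3\,\frac{\kappa a^2}{\log\kappa}\quad\text{(spherical dither)},\qquad
\frac{p\,\kappa a^2}{\sqrt{8\log\kappa}}\quad\text{(lifted dither)}.
\]
Up to the logarithm and a constant, both equal the far-field distance of an aperture of radius $a$. As an illustration, take $p=2$, a wavelength of $12.5$\,cm, and a range of $100$\,m as the unit of length. The formulas give $a\approx3.6$\,m and $a\approx2.9$\,m, respectively. These are leading-order values and not simulation results.

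\subsection{Example 2}
For $n=2$, we have $M=\Id/(2\pi)$, $\gamma_2=32/(3\pi)$, and $\gamma_2'=2\pi$. The spherical dither is a circle, and the lifted dither is the rose curve $\sin(2^{k-1}\tau)\,[\cos\tau,\sin\tau]^\top$. The ranges are asymptotically
\[
\frac{\sqrt3\,\pi p}4\,\frac{\sqrt{\kappa a^3}}{\log\kappa}\quad\text{(circle)},\qquad
p\,\sqrt{\frac{\kappa a^3}{\log\kappa}}\quad\text{(rose)}.
\]

\section{Conclusions and outlook}
In a Rayleigh fading field, the radius that removes the local extrema is far larger than their spacing. It is determined by the wavelength, the logarithmic slope of the mean power, and one matrix that describes the scattering. Running the spherical dither in one additional dimension reduces this radius and gives the best possible signal-to-noise ratio.

Our sharp thresholds concern convergence from \emph{all} initial states. The threshold for one typical initial state remains open. A trajectory meets about $\kappa$ of the $\kappa^n$ cells, which suggests the condition $\theta^2q>\gamma_n/n$ for the spherical dither, but we have not proved this. It would also be useful to treat a line-of-sight component and to quantify the required values of $\omega$ and $k$.

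\appendix
\section{Proofs of the theorems}
We use the variable $y=\kappa x$, where $x$ ranges over a fixed ball that contains all compact sets under consideration in its interior. The letters $c,C$ denote positive constants independent of $\kappa$. The Bessel function of order $l$ is $\mathcal J_l$. We put $\alpha:=2/(n+1)$. In Theorems~\ref{thm:1} and~\ref{thm:3}, we have $A=\kappa^{\alpha+o(1)}$ and $a=\kappa^{\alpha-1+o(1)}$.

\subsection{Gaussian quadratic forms}
We may write $\psi(y)=\int e^{i\zeta\cdot y}\sqrt{f(\zeta)}\,\dd W(\zeta)$ with a complex white noise $W$ on $\partial\B$. A \emph{form} is a random variable $Q=\int(|\psi|^2-1)\,\dd m$, where $m$ is a finite signed measure on $\R^n$. It is associated with the self-adjoint trace class operator $T$ on $L^2(\partial\B)$ given by
\begin{equation}\label{eq:T}
\langle Tw,w\rangle=\int\Big|\int_{\partial\B}e^{i\zeta\cdot y}\sqrt{f(\zeta)}\,w(\zeta)\,\dd\zeta\Big|^2\dd m(y).
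\end{equation}
If $\lambda_j$ are the eigenvalues of $T$, then $Q=\sum_j\lambda_j(X_j-1)$ with independent standard exponential variables $X_j$. Thus $\Var Q=\sum\lambda_j^2$. We set $\|Q\|_\op:=\|T\|$. Since $\log\E e^Q=\sum(-\log(1-\lambda_j)-\lambda_j)$, we have
\begin{equation}\label{eq:mgf}
\log\E e^Q=\tfrac12\big(1+O(\|Q\|_\op)\big)\Var Q\quad\text{and}\quad\log\E e^Q\leq\Var Q\qquad\text{if }\|Q\|_\op\leq\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:1}
Let $Q(y)$ be smooth in $y$ on a ball of radius $O(\kappa)$. Suppose that $Q(y)$ and its first derivatives are forms with variance at most $V$ and operator norm at most $\sqrt{V/L}$. Then $\sup|Q|\leq C\sqrt{VL}$ with high probability.
\end{lemma}

\begin{proof}
Apply \eqref{eq:mgf} to $\pm\frac12\sqrt{L/V}\,Q(y)$. This gives $\E|Q(y)|^L\leq(C\sqrt{VL})^L$, and likewise for the derivatives. On a ball of radius one, Morrey's and H\"older's inequalities give $\sup|Q|^L\leq C^L\int(|Q|^L+|\nabla Q|^L)$ for $L\geq2n$. Sum over a cover by $O(\kappa^{2n})=O(e^{2nL})$ such balls and use Markov's inequality.
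\end{proof}

\begin{lemma}\label{lem:2}
Let $Q$ be a vector of $p$ forms with $\Var(t\cdot Q)\geq c_0|t|^2$ and $\|t\cdot Q\|_\op\leq\lambda|t|$ for all $t\in\R^p$.
\begin{enumerate}
\item[(a)] If $2(p+2)\lambda^2\leq c_0$, then $Q$ has a density bounded by $(\pi c_0)^{-p/2}$.
\item[(b)] Let $p$ and $c_0$ be fixed, $\lambda\leq\kappa^{-c}$, and $\Var(t\cdot Q)\leq CL|t|^2$. Then the ratio of the density of $Q$ to the centered Gaussian density with the same covariance tends to one, uniformly on $\{|z|\leq CL\}$ and over all such $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\lambda_j$ be the eigenvalues for $t\cdot Q$. By concavity of the logarithm,
\begin{equation}\label{eq:char}
|\E e^{it\cdot Q}|=\prod_j(1+\lambda_j^2)^{-1/2}\leq(1+\lambda^2|t|^2)^{-\beta},\qquad\beta:=c_0/(2\lambda^2).
\end{equation}
The integral of the right-hand side is $\lambda^{-p}\pi^{p/2}\Gamma(\beta-p/2)/\Gamma(\beta)$. This is at most $(4\pi/c_0)^{p/2}$ for $\beta\geq p+2$. Fourier inversion gives the claim.

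(b) Let $\Sigma$ be the covariance, $\tau:=\Sigma^{-1}z=O(L)$, and $\mathcal M(w):=\E e^{w\cdot Q}$. The density at $z$ is
\begin{equation}\label{eq:inv}
e^{-\tau\cdot z}(2\pi)^{-p}\int\mathcal M(\tau+it)\,e^{-it\cdot z}\,\dd t .
\end{equation}
Let $T_w$ be the operator of $w\cdot Q$, extended linearly to complex $w$. For $|w|=O(L)$,
\[
\log\mathcal M(w)=\sum_{j\geq2}\tfrac1j\tr T_w^j=\tfrac12w^\top\Sigma w+O(\lambda L^4).
\]
For $|t|\leq L$, the integrand in \eqref{eq:inv} is therefore $(1+o(1))\exp(\frac12\tau\cdot z-\frac12t^\top\Sigma t)$. This range yields the Gaussian density up to a factor $1+o(1)$.

For the remaining range, tilt the probability measure by $e^{\tau\cdot Q}/\mathcal M(\tau)$. The noise is then Gaussian with covariance $B=(\Id-T_\tau)^{-1}$. Up to a constant, $t\cdot Q$ is a quadratic form with operator $B^{1/2}T_tB^{1/2}$, whose operator and Hilbert--Schmidt norms are within a factor two of those of $T_t$. So $|\mathcal M(\tau+it)|/\mathcal M(\tau)$ obeys \eqref{eq:char} with $2\lambda$ and $c_0/4$. Its integral over $|t|>L$ is $O(e^{-cL^2})$, which is negligible compared with $(\det\Sigma)^{-1/2}\geq cL^{-p/2}$.
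\end{proof}

\subsection{The gradient of the averaged objective function}
For a bounded real function $w$ on $\B$, put
\[
Q_w(y):=NA^{(n-1)/2}\int w(s)\big(|\psi(y+As)|^2-1\big)\,\dd\nu(s).
\]

\begin{lemma}\label{lem:3}
Let $2\leq A\leq\kappa$ and $|w|,|w'|\leq1$. Then $Q_w(y)$ and its derivatives of any fixed order are forms with variance at most $CL$ and operator norm at most $CA^{-1/6}$. If $\nu$ is replaced by a bounded density on $\B$, the same holds with variance at most $C$. Moreover,
\begin{equation}\label{eq:far}
|\Cov(Q_w(y),Q_{w'}(y'))|\leq C\,(A/|y-y'|)^{n-1}\qquad\text{for }|y-y'|\geq4A .
\end{equation}
\end{lemma}

\begin{proof}
The covariance of $|\psi|^2$ is $|\mathcal C(z)|^2$, and $|\mathcal C(z)|^2\leq C(1+|z|)^{1-n}$ by stationary phase. This gives \eqref{eq:far} and the variance bound for a bounded density. It also shows that a weighted mean over a sphere of radius $r\leq A$ has variance at most $CLr^{1-n}$.

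For a spherical harmonic $Y$ of degree $l$ and $|s|=1$,
\[
\int_{\partial\B}e^{ir\zeta\cdot s}Y(\zeta)\,\dd\zeta=(2\pi)^{n/2}i^l\,r^{1-n/2}\mathcal J_{l+n/2-1}(r)\,Y(s).
\]
Landau's bound \cite{Landau} states that $|\mathcal J_l(r)|\leq r^{-1/3}$ for all real $l\geq0$ and $r>0$. By \eqref{eq:T}, the weighted mean over a sphere of radius $r$ thus has operator norm at most $Cr^{4/3-n}$. Now decompose $\nu$, or the bounded density, into spheres. Since $|s|^{1-n}$ is integrable, the triangle inequality gives the variance bound and $\|Q_w\|_\op\leq CA^{5/6-n/2}\leq CA^{-1/6}$.

Finally, the spectrum of $|\psi|^2$ lies in $2\B$. Each derivative is therefore a convolution with a fixed Schwartz function, which preserves both bounds up to a constant.
\end{proof}

Let $Z(y)$ be $A^{(n+1)/2}$ times the average of $|\psi(y+A\Pi\xi)|^2-1$ over the unit ball of $\R^N$. By the divergence theorem, $\partial_jZ=Q_{s_j}$. Let $\bar P_a$ be the local average of $P$. Then \eqref{eq:div} gives
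\begin{equation}\label{eq:G}
G(y):=\Lambda\,\frac{\nabla\bar J_a(x)}{P(x)}=g_\kappa(y)+\nabla Z(y)+R(y),
\end{equation}
where
\[
g_\kappa(y):=\Lambda\,\frac{\nabla\bar P_a(x)}{P(x)}=\Lambda\big(g(x)+O(a)\big),\qquad \mathrm Dg_\kappa=O(\Lambda/\kappa).
\]
The component $R_j(y)$ is $Q_w(y)$ with $w(s)=(P(x+as)/P(x)-1)s_j$. This weight and its derivatives with respect to $y$ are $O(a)$.

Next we compute the covariance of $\nabla Z$. The spectral density $S$ of $|\psi|^2-1$ is the density of $\zeta-\zeta'$, where $\zeta,\zeta'$ are independent with density $f$. It is even. For $e\in\partial\B$, $0<r<2$, and $\varrho:=\sqrt{1-r^2/4}$, the coarea formula gives
\[
S(re)=\frac{\sigma(r,e)}r,\qquad
\sigma(r,e):=\varrho^{\,n-3}\int_{\partial\B\cap e^\perp}f(\varrho\zeta+\tfrac r2e)\,f(\varrho\zeta-\tfrac r2e)\,\dd\zeta .
\]
For $r\leq1$, the function $\sigma$ is bounded above and below by positive constants, and $\sigma(r,e)=\sigma(0,e)+O(r)$. Its integral over $1\leq r<2$ is bounded. Exchanging the integrations over the orthogonal vectors $e$ and $\zeta$ shows that
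\begin{equation}\label{eq:Msigma}
\int_{\partial\B}ee^\top\sigma(0,e)\,\dd e=M .
\end{equation}
The local average has the Fourier multiplier $\chi(A|\xi|)$, where $\chi(t):=(2\pi/t)^{N/2}\mathcal J_{N/2}(t)/V_N$. Put $H(t):=t^{n+1}\chi(t)^2$. Let $Y,Y'$ arise from $\nabla Z$ through real radial multipliers $p(|\xi|)$ and $p'(|\xi|)$. Then
\begin{equation}\label{eq:cov}
\Cov(Y(y+z),Y'(y))=\int_{\partial\B}ee^\top\int_0^2p(r)p'(r)\cos(re\cdot z)\,H(Ar)\,\sigma(r,e)\,\frac{\dd r}r\,\dd e .
\end{equation}
We have $H(t)\leq t^{n+1}$. The large-argument expansion of $\mathcal J_l$ and the identity $\int_0^\infty\mathcal J_l(t)^2\,\dd t/t=1/(2l)$ give, for $t\geq1$,
\begin{align}
H(t)&=c_n\big(1+\cos(2t-\tfrac{n+1}2\pi)\big)+O(1/t)&&\text{if }N=n,\label{eq:H1}\\
H(t)&=O(1/t),\qquad\int_0^\infty H(t)\,\frac{\dd t}t=c_n'&&\text{if }N=n+1.\label{eq:H2}
\end{align}
Each further derivative contributes a factor $r^2$ to \eqref{eq:cov}. Hence the derivatives of $Z$ of order at least two have bounded variance. If $A\geq L^3$ and $a\leq1$, Lemmas~\ref{lem:1} and~\ref{lem:3} now show that, with high probability and uniformly in $y$,
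\begin{equation}\label{eq:unif}
|R|+\|\mathrm DR\|\leq CaL,\qquad
\|\mathrm D^2Z\|+\|\mathrm D^3Z\|\leq C\sqrt L,\qquad
|\bar J_a-\bar P_a|\leq\frac{C\sqrt L}{A^{(n-1)/2}}=\frac{Ca\sqrt L}\Lambda .
\end{equation}
In the same way, $|\nabla Z|\leq CL$ for $N=n$ and $|\nabla Z|\leq C\sqrt L$ for $N=n+1$. This proves Remark~\ref{rem:1}, because there $\nabla Z$ and $R$ are $o(\Lambda)$ in \eqref{eq:G}.

\subsection{Proof of Theorem~\ref{thm:1}}
\emph{Step 1: Decomposition into scales.} Fix an integer $m\geq2$. Put $\phi_0:=1$, $\phi_m:=0$, and $\phi_j(r):=\exp(-A^{2j/m}r^2)$ for $0<j<m$. Let $Y_j$ arise from $\nabla Z$ through the multiplier $\phi_{j-1}-\phi_j$. Then $\nabla Z=Y_1+\dots+Y_m$. Each multiplier is a convolution with a measure of total variation at most two, so the components of $Y_j$ have operator norm $O(A^{-1/6})$. We claim that
\begin{align}
\Cov(Y_i(y),Y_j(y))&=\delta_{ij}\,\frac{\log A}m\,c_nM+O(1),\label{eq:band1}\\
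\Cov\Big(\sum_{j\leq i}Y_j(y+z),\nabla Z(y)\Big)&=O(1)\qquad\text{if }|z|\geq A^{i/m}.\label{eq:band2}
\end{align}
In \eqref{eq:cov}, each of the following changes costs $O(1)$: restricting $r$ to $[1/A,1]$, replacing $\sigma(r,e)$ by $\sigma(0,e)$, dropping the error in \eqref{eq:H1}, and replacing $\phi_{j-1}-\phi_j$ by the indicator function of $[A^{-j/m},A^{-(j-1)/m}]$. For $r_1\geq1/\ell$, integration by parts gives
\begin{equation}\label{eq:osc}
\Big|\int_{1/\ell}^{r_1}\cos(\beta r+\vartheta)\,\frac{\dd r}r\Big|\leq C+\log_+\frac\ell{|\beta|}.
\end{equation}
With $\beta=2A$ and \eqref{eq:Msigma}, this proves \eqref{eq:band1}. For \eqref{eq:band2}, take $\ell=A^{i/m}\leq|z|$ and $\beta\in\{e\cdot z,\ e\cdot z\pm2A\}$. The right-hand side of \eqref{eq:osc} is then at most $C+\log_+(1/|e\cdot z/|z|-\beta_0|)$ for some real $\beta_0$. Its integral over $e$ is bounded uniformly in $\beta_0$.

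Put
\[
I(x):=\frac{\theta^2q(x)}{2\alpha c_n}=\frac{n\theta^2q(x)}{\gamma_n},\qquad t(x):=-\frac\theta{\alpha c_n}M^{-1}g(x).
\]
Uniformly in $x$, both $\Var(t(x)\cdot\nabla Z(y))$ and $-t(x)\cdot g_\kappa(y)$ equal $2I(x)L+o(L)$.

\emph{Step 2: Upper bound.} Suppose that \eqref{eq:unif} holds and that the cell centered at $x$ contains a critical point. Then $|g_\kappa(y)+\nabla Z(y)|\leq C\sqrt L$, and so $t(x)\cdot\nabla Z(y)\geq2I(x)L-o(L)$. By \eqref{eq:mgf}, this has probability at most $\kappa^{-I(x)+o(1)}$. There are $O(\kappa^n)$ cells that meet $D$. Markov's inequality proves (i) and the upper bound in (ii).

\emph{Step 3: An event that produces a trap.} Fix $x_0$ in the interior of $D$ with $I_0:=I(x_0)<n$, and fix $\varepsilon>0$. Let $D_0\subset\operatorname{int}D$ be a small cube around $x_0$, and let $\delta>0$ be small. For $y\in\kappa D_0\cap\mathbb Z^n$, let $E_y$ be the event
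\[
|Y_j(y)+g_\kappa(y)/m|\leq1\quad(j=1,\dots,m),\qquad\|\mathrm D^2Z(y)+\delta\sqrt L\,\Id\|\leq1 .
\]
On $E_y$ and \eqref{eq:unif}, we have $|G(y)|\leq m+1$. Moreover, $\|\mathrm DG+\delta\sqrt L\,\Id\|\leq\delta\sqrt L/2$ on a ball around $y$ whose radius $r<1/2$ is independent of $\kappa$. On its boundary,
\[
G(y')\cdot(y'-y)\leq(m+1)r-\delta\sqrt L\,r^2/2<0
\]
for large $\kappa$. Hence the cell contains a trap.

The Hessian $\mathrm D^2Z(y)$ is uncorrelated with the $Y_j(y)$, since $S$ is even. For a symmetric matrix $B$,
\[
\Var\big(\tr(B\,\mathrm D^2Z)\big)\geq c\int_{\partial\B}(e^\top Be)^2\,\dd e\int_{1/2}^1H(Ar)\,\dd r\geq c\|B\|^2 .
\]
Therefore Lemma~\ref{lem:2}(b) applies to the vector formed by $Y_1(y),\dots,Y_m(y)$ and the upper triangle of $\mathrm D^2Z(y)$. With \eqref{eq:band1}, it gives
\begin{equation}\label{eq:first}
\Prob(E_y)\geq\kappa^{-I(x)-C\delta^2-o(1)}\geq\kappa^{-I_0-\varepsilon}
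\end{equation}
if $D_0$ and $\delta$ are small enough.

\emph{Step 4: Second moment.} Let $X$ be the number of events $E_y$ that occur. By \eqref{eq:first}, $\E X\geq c\kappa^{n-I_0-\varepsilon}$.

First let $|y-y'|\geq A^{1+1/m}$. The variables in $E_y$ and $E_{y'}$ are convolutions of $\nabla Z$ with measures that decay rapidly beyond distance $A$. By \eqref{eq:far}, their cross-covariances are $O(\kappa^{-c})$. Their joint Gaussian density thus factorizes up to $1+o(1)$ at arguments of size $O(L)$. Lemma~\ref{lem:2}(b) gives, uniformly over these pairs,
\begin{equation}\label{eq:indep}
\Prob(E_y\cap E_{y'})=(1+o(1))\,\Prob(E_y)\,\Prob(E_{y'}).
\end{equation}

Every other pair satisfies $A^{i/m}\leq|y-y'|<A^{(i+1)/m}$ for some $i\in\{0,\dots,m\}$, where we include $y=y'$ in the class $i=0$. Put $\beta:=i/m$ and
\[
Q:=t(x_0)\cdot\Big(\nabla Z(y)+\sum_{j\leq i}Y_j(y')\Big).
\]
By \eqref{eq:band1} and \eqref{eq:band2}, $\Var Q=2(1+\beta)I_0L+o(L)$. On $E_y\cap E_{y'}$, we have $Q\geq(2(1+\beta)I_0-\varepsilon/2)L$ if $D_0$ is small. So \eqref{eq:mgf} gives $\Prob(E_y\cap E_{y'})\leq\kappa^{-(1+\beta)I_0+\varepsilon}$. Class $i$ contains at most $C\kappa^nA^{n(i+1)/m}$ pairs. Its contribution to $\E X^2/(\E X)^2$ is at most $\kappa$ to the power
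\[
-(1-\beta)(n-I_0)-\beta n(1-\alpha)+\frac{n\alpha}m+3\varepsilon+o(1).
\]
Since $I_0<n$ and $\alpha<1$, this is negative for all $\beta\in[0,1]$ when $m$ is large and $\varepsilon$ is small. Hence $\E X^2\leq(1+o(1))(\E X)^2$, and $X\geq\frac12\E X$ with high probability. Since $\varepsilon$ is arbitrary and $I_0$ can be chosen arbitrarily close to $\min_DI$, this proves (ii).\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:2}}
We show that a long gradient path would gain more height than $\bar J_a$ has to offer. The hypothesis implies $a\leq\kappa^{-1/3}$. By \eqref{eq:G} and \eqref{eq:unif}, we may assume that $\|\mathrm DG\|\leq C\sqrt L$. Put $m:=\lceil L\rceil$ and $\delta:=L^{1-3n/2}$, and let $\ell>\sqrt n$ be a large constant.

\emph{Step 1: A small-ball estimate.} Fix $\hat z\in\mathbb Z^n$ and points $y_1,\dots,y_m$ with $|y_i-\hat z|=i\ell$. Choose a nonzero smooth radial function $\beta\geq0$, supported in $\{1/2\leq|\xi|\leq1\}$, such that $c_n|\xi|^{-n-1}S(\xi)\geq\beta(\xi)$. The spectral density of $Z$ is then at least $\beta(\xi)H(A|\xi|)/c_n$. So the covariance of $(\nabla Z(y_i))_i$ dominates the matrix with blocks
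\[
\int\xi\xi^\top e^{i\xi\cdot(y_i-y_j)}\beta(\xi)\,\frac{H(A|\xi|)}{c_n}\,\dd\xi=B(y_i-y_j)+O(L/A),
\]
where $B(z):=\int\xi\xi^\top e^{i\xi\cdot z}\beta(\xi)\,\dd\xi$. Here we used \eqref{eq:H1} and one radial integration by parts. The function $B$ is a Schwartz function, $B(0)$ is positive definite, and $|y_i-y_j|\geq\ell|i-j|$. For large $\ell$, the diagonal blocks dominate, and the matrix is at least $c\,\Id$.

Adding $R$ does not affect this bound, since $\Var(\sum t_i\cdot R(y_i))\leq Cma^2L|t|^2=o(|t|^2)$. We can thus apply Lemma~\ref{lem:2}(a) with $p=nm$ and $\lambda=C\sqrt m\,A^{-1/6}$, because $p\lambda^2\leq CL^2A^{-1/3}\to0$. It follows that
\[
\Prob\big(|G(y_i)|\leq C\delta\text{ for all }i\big)\leq(C'\delta)^{nm}.
\]

\emph{Step 2: Every long path crosses a slope.} Cover each of the $m$ spheres by a net of mesh $\delta/\sqrt L$ with at most $(CL^{3/2}/\delta)^{n-1}$ points. If a path crosses all spheres and $|G|\leq\delta$ along it, then $|G|\leq C\delta$ at one net point of each sphere. The probability that this happens for some $\hat z$ is at most
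\[
C\kappa^n\big(C\delta L^{3(n-1)/2}\big)^m=C\kappa^n(CL^{-1/2})^m\to0 .
\]
Hence, with high probability, every path whose endpoints are at least $C_1L$ apart contains a point with $|G|>\delta$. It then has an arc of length $c\delta/\sqrt L$ on which $|G|\geq\delta/2$. By cutting a longer path into such pieces, we obtain
\begin{equation}\label{eq:fpp}
\int|G|\,|\dd y|\geq c\,\delta^2L^{-3/2}\,|y-y'|=c\,L^{1/2-3n}\,|y-y'|
\end{equation}
for every path from $y$ to $y'$ with $|y-y'|\geq C_1L$.

\emph{Step 3: Energy balance.} Suppose that a solution of \eqref{eq:avg} from $D$ first reaches distance $\Delta:=C_2aL^{3n}$ from its initial point at time $t$. Note that $\Delta\to0$ and $\kappa\Delta\geq C_1L$. By \eqref{eq:fpp},
\[
\bar J_a(\bar x(t))-\bar J_a(\bar x(0))=\int|\nabla\bar J_a|\,|\dd\bar x|\geq c\,\Lambda^{-1}L^{1/2-3n}\Delta .
\]
By \eqref{eq:unif}, the left-hand side is at most $C\Delta+Ca\sqrt L/\Lambda$. Since $\Lambda\leq L^{-3n}$, the term $C\Delta$ can be absorbed for large $\kappa$. Thus $\Delta\leq C'aL^{3n}$ with $C'$ independent of $C_2$. This is a contradiction for $C_2>C'$.\hfill$\Box$

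\subsection{Proof of Theorem~\ref{thm:3}}
Put $S_0(\xi):=\sigma(0,\xi/|\xi|)/|\xi|$ and $\dd\mu:=\chi(|\xi|)^2S_0(\xi)\,\dd\xi$. By \eqref{eq:cov}, \eqref{eq:H2}, and dominated convergence,
\begin{equation}\label{eq:limcov}
\Cov(\nabla Z(y+Az),\nabla Z(y))\to\int\xi\xi^\top\cos(\xi\cdot z)\,\dd\mu(\xi).
\end{equation}
For $z=0$, the limit is $c_n'M$.

Fix $\tau\in(0,1)$, and let $Y$ arise from $\nabla Z$ through the multiplier $\exp(-\tau^2A^2r^2)$. By \eqref{eq:cov} and \eqref{eq:H2}, the entries of $\nabla Z-Y$ have variance at most $C\tau$, and those of $A\,\mathrm DY$ have variance at most $C/\tau$. Their operator norms are $O(\tau^{-1}A^{-1/6})$. Their derivatives obey the same bounds, as in Lemma~\ref{lem:3}. By Lemma~\ref{lem:1}, with high probability,
\begin{equation}\label{eq:mod}
|\nabla Z(y')-\nabla Z(y)|\leq C\sqrt{\tau L}\qquad\text{whenever }|y'-y|\leq\tau A,
\end{equation}
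where $C$ does not depend on $\tau$.

(i) Take a net of mesh $\tau A$ in $\kappa D$ with at most $\kappa^{n(1-\alpha)+o(1)}$ points. On \eqref{eq:unif} and \eqref{eq:mod}, a critical point forces $|g_\kappa+\nabla Z|\leq C\sqrt{\tau L}$ at a net point. Apply \eqref{eq:mgf} to $t\cdot\nabla Z$ with $t=-\theta\sqrt L\,(c_n'M)^{-1}g(x)$. The probability at a given net point is at most
\[
\kappa^{-\theta^2q_D/(2c_n')+C\sqrt\tau+o(1)}.
\]
Since $\gamma_n'=2c_n'\,n(1-\alpha)$, the union bound tends to zero for small $\tau$.

(ii) Choose $x_0$ in the interior of $D$ with $\theta^2q(x_0)<\gamma_n'$. For $\rho,\delta>0$, put $\Sigma_\rho:=\int_{|\xi|\leq\rho}\xi\xi^\top\dd\mu$, $t:=-\theta\Sigma_\rho^{-1}g(x_0)$, and
\[
w(z):=\int_{|\xi|\leq\rho}\big((t\cdot\xi)\sin(\xi\cdot z)+\delta\cos(\xi\cdot z)\big)\,\dd\mu(\xi).
\]
This function lies in the Cameron--Martin space of the stationary Gaussian field with spectral measure $\mu$. Its squared norm is $\|w\|^2=t^\top\Sigma_\rho t+\delta^2\mu(\rho\B)$. Since $\Sigma_\rho\to c_n'M$, we can choose $\rho$ large and then $\delta$ small so that $\|w\|^2<2n(1-\alpha)$.

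We have $\nabla w(0)=-\theta g(x_0)$ and $\mathrm D^2w(0)=-\delta\Sigma_\rho$. Hence there are $r,\beta>0$ with
\[
(\nabla w(z)+\theta g(x_0))\cdot z/r\leq-\beta\qquad\text{for }|z|=r .
\]
Let $z_1,\dots,z_p$ be a $\tau$-net of this sphere, and let $D_0\subset\operatorname{int}D$ be a small cube around $x_0$. For $y\in\kappa D_0$, let $E_y$ be the event that
\[
|\nabla Z(y+Az_i)-\sqrt L\,\nabla w(z_i)|\leq1\qquad(i=1,\dots,p).
\]
If $\tau$ and $D_0$ are small, then $E_y$, \eqref{eq:unif}, and \eqref{eq:mod} imply
\[
\big|G(y+Az)-\sqrt L\,(\nabla w(z)+\theta g(x_0))\big|\leq\beta\sqrt L/2\qquad\text{for }|z|=r .
\]
The ball of radius $ra$ around $y/\kappa$ is then a trap.

By \eqref{eq:limcov}, the covariance of $(\nabla Z(y+Az_i))_i$ converges to a matrix $\Sigma$. This matrix is positive definite, because $\mu$ has an almost everywhere positive density and the $z_i$ are distinct. The vector $\mathbf w:=(\nabla w(z_i))_i$ satisfies $\mathbf w^\top\Sigma^{-1}\mathbf w\leq\|w\|^2$, since the left-hand side is the least squared norm of an interpolant of these data. Lemma~\ref{lem:2}(b) gives $\Prob(E_y)\geq\kappa^{-\|w\|^2/2-o(1)}$.

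Let $y$ range over a lattice of spacing $A\kappa^\varepsilon$ in $\kappa D_0$. It has $\kappa^{n(1-\alpha)-n\varepsilon+o(1)}$ points. For small $\varepsilon$, the expected number of events that occur tends to infinity. By \eqref{eq:far}, relation \eqref{eq:indep} holds for all distinct pairs. Chebyshev's inequality completes the proof.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:4}}
\emph{Step 1: Reduction to the power reading.} Put $\Phi(r):=\E\,\varphi(r|\psi(0)|^2)$. This function is smooth, and
\[
r\Phi'(r)=\E\big[\varphi(r|\psi(0)|^2)(|\psi(0)|^2-1)\big]>0 .
\]
The projection of $\varphi(r|\psi(y)|^2)$ onto the second Wiener chaos is $r\Phi'(r)(|\psi(y)|^2-1)$. Let $m'$ be $m$ multiplied by the function $P(x+as)\Phi'(P(x+as))$, and put $\hat m'(\xi):=\int e^{i\xi\cdot s}\dd m'(s)$. Then
\begin{equation}\label{eq:varF}
\Var F\geq A^{1-n}\int|\hat m'(\xi)|^2S_A(\xi)\,\dd\xi,\qquad S_A(\xi):=S(\xi/A)/A .
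\end{equation}
Since $m(\B)=0$, Taylor's formula gives
\[
\E F=\int\big(\Phi(P(x+as))-\Phi(P(x))\big)\,\dd m(s)=a\int\big(g(x)\cdot s+a\,r_a(s)\big)\,\dd m'(s).
\]
After a cutoff outside $\B$, the functions $r_a$ are supported in $2\B$ and have uniformly bounded derivatives of each order.

\emph{Step 2: Extension of the linear function.} Let $\chi$ be the multiplier for $N=n+1$, and let $S_0$ be as in the preceding proof. The measure $S_0(\xi)\,\dd\xi$ is the integral of the Lebesgue measures on the hyperplanes $\zeta^\perp$ against $f(\zeta)^2\dd\zeta$. The projection of the uniform distribution on the unit ball of $\R^{n+1}$ onto $\zeta^\perp\cong\R^{n-1}$ has density $\pi(1-|\cdot|^2)_+/V_{n+1}$. Fourier inversion on each hyperplane gives, in the sense of distributions,
\[
\Psi(s):=\int e^{i\xi\cdot s}\chi(|\xi|)S_0(\xi)\,\dd\xi
=\frac{(2\pi)^n}{2V_{n+1}}\int_{\partial\B}f(\zeta)^2\big(1-|s|^2+(s\cdot\zeta)^2\big)_+\dd\zeta .
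\]
On $\B$, this equals a constant minus $\frac12c_n'\,s^\top Ms$. Let $\Psi_\tau$ be the convolution of $\Psi$ with a smooth radial probability density supported in $\tau\B$. With $t:=(c_n'M)^{-1}g(x)$, the function
\[
w_0(s):=-(1-\tau)^{-1}\,t\cdot(\nabla\Psi_\tau)((1-\tau)s)
\]
equals $g(x)\cdot s$ on $\B$. Write $w_0(s)=\int e^{i\xi\cdot s}\check w_0(\xi)\,\dd\xi$. The function $\check w_0$ is bounded and decays rapidly. As $\tau\to0$,
\[
\int\frac{|\check w_0|^2}{S_0}\,\dd\xi\to\int(t\cdot\xi)^2\chi(|\xi|)^2S_0(\xi)\,\dd\xi=c_n'\,t^\top Mt=\frac{q(x)}{c_n'} .
\]

\emph{Step 3: Conclusion.} Fix a small $\tau$ and put $w:=w_0+a\,r_a$. Then $\E F=a\int\check w\,\hat m'\,\dd\xi$. The range $|\xi|>A$ contributes at most $CaA^{-p-1}\|m\|$. By the Cauchy--Schwarz inequality and \eqref{eq:varF}, the range $|\xi|\leq A$ contributes at most
\[
\Lambda\,\sqrt{\Var F}\,\Big(\int_{|\xi|\leq A}\frac{|\check w|^2}{S_A}\,\dd\xi\Big)^{1/2}.
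\]
On this range $1/S_A(\xi)\leq C|\xi|$, and $S_A\to S_0$ pointwise. The integral does not depend on $m$ and tends to $\int|\check w_0|^2/S_0\,\dd\xi$. This proves \eqref{eq:snr}.

For the lifted dither and $F=g(x)^\top M^{-1}\nabla\bar J_a(x)$, equation \eqref{eq:G} gives $\E F=(1+o(1))P(x)q(x)$. The entries of $R$ have variance $O(a^2L)=o(1)$. Hence \eqref{eq:limcov} gives $\Var F=(1+o(1))P(x)^2\Lambda^{-2}c_n'q(x)$, and the last assertion follows.\hfill$\Box$

\end{document}
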